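# Approximating the Loss of the Best Acyclic Schema, with Tuple Deletions and Wider Bags

Claude

*Autonomous unpublished manuscript*

## Abstract

An acyclic schema that fits a relation only approximately generates spurious tuples when its projections are joined. We study how well the schema with the fewest spurious tuples can be found. Let $R$ be any relation with $n$ attributes and $N$ tuples, and let $\mathrm{OPT}_k$ be the least number of spurious tuples generated by an acyclic schema whose bags have at most $k$ attributes. We give a randomized algorithm that runs in time $n^{O(k)}\mathrm{poly}(N)$ and returns an acyclic schema with bags of size $O(k\log n)$, together with a set of tuples to delete. The expected number of deleted and spurious tuples is $O(k\log^8 n)\cdot\mathrm{OPT}_k$.

Neither relaxation can be dropped. Without deletions, a ratio of $2^{n^{1/10}}$ is NP-hard for $k=3$, even with bags of size $n^{1/10}$. Without wider bags, every finite ratio is NP-hard for $k=4$. The algorithm rests on a repair theorem for $M$ approximate multivalued dependencies with nested keys. They can be made to hold simultaneously by editing a fraction of the tuples that is $O(M^3)$ times their total conditional mutual information, however many bags they induce.

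## 1 Introduction

A wide table can often be stored and queried more efficiently as a join of narrow ones. Acyclic schemas are the natural target, because their joins are easy to evaluate [2]. Real data seldom decomposes exactly, so the join of the projections usually contains *spurious* tuples, which were not in the table. The *loss* $\rho$ of a schema is the ratio of spurious to original tuples. The task of *schema discovery* is to find an acyclic schema with small loss and small *width*, that is, with few attributes in each relation.

Most algorithms for this task optimize a substitute for the loss. Lee [13] introduced the entropic $\mathcal J$-measure, which vanishes exactly on lossless schemas. For width two, it is minimized by the algorithm of Chow and Liu [5]. For larger widths, minimizing it is NP-hard [16]. Narasimhan and Bilmes [15] and Chechetka and Guestrin [3] assemble a junction tree from approximate conditional independencies. They need connectivity assumptions, and their error bounds lose a factor polynomial in the number of attributes. Kenig et al. [11] enumerate approximate multivalued dependencies (MVDs) and combine them into schemas, losing a factor proportional to the number of bags. None of these guarantees bounds the number of spurious tuples. Earlier, Dechter and Pearl [6] studied the identification of tree-like constraint networks that describe a relation exactly.

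Kenig and Weinberger [12] related the two measures, with the stated aim of finding schemas that generate a bounded number of spurious tuples. They proved that $\mathcal J\le\log(1+\rho)$ for every relation, and gave an approximate converse for large, uniformly random relations. This leaves the motivating question open. *If a relation has a narrow acyclic schema with few spurious tuples, can we efficiently find one that is almost as good?*

Our first answer is negative. It is NP-hard to distinguish relations that have a schema of width three and loss at most $1/n$ from relations on which every schema of width $n^{1/10}$ has loss at least $2^{n^{1/10}}$ (Theorem 4.2). Here $n$ is the number of attributes.

Our main result is that the answer changes once a few tuples may be deleted, or equivalently kept in a separate table of exceptions. Suppose that the best schema of width $k$ generates $\mathrm{OPT}_k$ spurious tuples. In polynomial time for fixed $k$, we find a schema of width $O(k\log n)$ whose deleted and spurious tuples together number $O(k\log^8n)\cdot\mathrm{OPT}_k$ in expectation (Theorem 5.1). There is no assumption on the data, and the ratio does not depend on the number of tuples or on the domains. Some increase in width is also necessary (Proposition 4.3). To our knowledge, this is the first polylogarithmic approximation guarantee for the loss of a discovered schema.

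The problem contains that of deleting few edges from a graph to reach small treewidth. For that special case, Bansal et al. [1] obtain a better ratio, $O(\log n\log\log n)$, also with relaxed width. Gupta et al. [10] approach such problems by repeatedly shrinking a set of terminals, and we borrow this idea. A general relation, however, has no graph whose edges carry the loss. One missing tuple can violate many MVDs, and MVDs that are each nearly lossless can together generate exponentially many spurious tuples. We overcome the first difficulty by closing the relation under its small projections, and the second with a repair theorem (Theorem 3.1).

In summary, we (1) show how to repair approximate MVDs with nested keys simultaneously, (2) prove that schema discovery is inapproximable if either deletions or wider bags are forbidden, and (3) approximate it within a polylogarithmic factor, for fixed $k$, when both are allowed.

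## 2 Background

Throughout, $\Omega$ is a set of $n\ge2$ attributes with finite domains, and $R$ is a relation over $\Omega$ with $N\ge1$ tuples. We write $XY$ for $X\cup Y$, $R[W]$ for a projection, and $\triangle$ for symmetric difference. Logarithms are natural, and constants in $O(\cdot)$ are absolute. Randomized algorithms may toss coins of rational bias.

### 2.1 Data Dependencies

A *schema* $\mathbf S$ is a family of subsets of $\Omega$, called *bags*, that covers $\Omega$. A bag contained in another bag may be dropped. The *width* of $\mathbf S$ is its largest bag size. The schema is *acyclic* if its bags are the nodes of a *join tree*: a tree in which the bags containing any given attribute are connected. The *separator* of a tree edge is the intersection of its two bags. We let

$$\mathrm{sp}(R,\mathbf S)=\big|\Join_{W\in\mathbf S}R[W]\big|-|R|,\qquad \rho(R,\mathbf S)=\frac{\mathrm{sp}(R,\mathbf S)}{|R|}.$$

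For acyclic $\mathbf S$, dynamic programming on the join tree computes these in polynomial time. We let $\mathrm{OPT}_k(R)$ be the minimum of $\mathrm{sp}(R,\mathbf S)$ over acyclic schemas of width at most $k$.

We identify the MVD $Z\twoheadrightarrow U$, whose *key* is $Z$, with the schema $\{ZU,\ Z(\Omega\setminus U)\}$. A relation *satisfies* the MVD if this schema generates no spurious tuples. If every bag of $\mathbf S$ lies in one of these two sets, then every join of tables over $\mathbf S$ satisfies the MVD.

### 2.2 Information Theory

Entropies are taken under the uniform distribution on a relation. The *information* of an MVD is its $\mathcal J$-measure,

$$I_R(Z\twoheadrightarrow U)=I(U\setminus Z;\ \Omega\setminus ZU\mid Z).$$

For an MVD $\phi$, the bound of Kenig and Weinberger [12, Lemma 4.1] gives

$$I_R(\phi)\le\log(1+\rho(R,\phi))\le \mathrm{sp}(R,\phi)/|R|.\tag{1}$$

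By the chain rule, enlarging the key does not increase the information:

$$I_R(Z'\twoheadrightarrow U)\le I_R(Z\twoheadrightarrow U)\quad\text{if }Z\subseteq Z'.\tag{2}$$

For fixed $Z$, the function $f(U)=I_R(Z\twoheadrightarrow U)$ on subsets of $\Omega\setminus Z$ is nonnegative, symmetric and submodular [15]. Hence

$$f(U\cup V)\le f(U)+f(V),\qquad f(U\setminus V)+f(V\setminus U)\le f(U)+f(V).\tag{3}$$

A rational-valued submodular function, given by an oracle, can be minimized in polynomial time [9].

### 2.3 MVDs and Rectangles

A *matrix* is a finite set of pairs $(a,b)$, where $a$ is a *row* and $b$ is a *column*. A *rectangle* is a matrix of the form $A\times B$, possibly empty. The *product* of matrices $F_1,\dots,F_q$ consists of the pairs $((a_i)_i,(b_i)_i)$ with $(a_i,b_i)\in F_i$ for all $i$.

For a value $z$ of $Z$, the *slice* $R^z$ is the set of tuples of $R$ that agree with $z$. Given an MVD $Z\twoheadrightarrow U$, we view $R^z$ as a matrix whose rows are values of $U\setminus Z$ and whose columns are values of $\Omega\setminus ZU$. The MVD holds exactly when every slice is a rectangle.

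For a nonempty matrix $F$, draw $(a,b)$ and $(a',b')$ independently and uniformly from $F$, and let $\theta(F)=\Pr[(a,b')\notin F]$. This is the *hole-weight* of Ellis et al. [7], and part (d) below is their Claim 10. The *cross* of an entry $(a_0,b_0)\in F$ is the rectangle $\{a:(a,b_0)\in F\}\times\{b:(a_0,b)\in F\}$.

**Lemma 2.1.** *Let $F$ be a nonempty matrix.*

- *(a) If $F$ is the product of $F_1,\dots,F_q$, then $1-\theta(F)=\prod_i(1-\theta(F_i))$.*
- *(b) For every rectangle $G$, $\theta(F)\le2|F\triangle G|/|F|$.*
- *(c) Some cross $G$ satisfies $|F\triangle G|\le3\theta(F)|F|$.*
- *(d) $\theta(F)$ is at most the mutual information between the row and the column of a uniform entry of $F$.*

*Proof.* Part (a) follows from the independence of the factors.

For (b), we may assume $|F\triangle G|\le|F|$, so $|G|\le2|F|$. The probability that one of the two entries lies outside $G$ is at most $2|F\setminus G|/|F|$. Each cell of $G\setminus F$ arises as $(a,b')$ from at most $|G|$ ordered pairs of entries of $G$. This contributes at most $|G\setminus F||G|/|F|^2\le2|G\setminus F|/|F|$.

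For (c), let $G$ be the cross of a uniform entry $(a_0,b_0)$. A union bound gives $\mathbb E|F\setminus G|\le2\theta(F)|F|$. Each cell $(a,b)\in G\setminus F$ yields entries $(a,b_0),(a_0,b)\in F$ with $(a,b)\notin F$. There are $\theta(F)|F|^2$ such ordered pairs of entries, so $\mathbb E|G\setminus F|\le\theta(F)|F|$.

For (d), Jensen's inequality shows that the mutual information is at least $-\log(1-\theta(F))\ge\theta(F)$. ∎

Applying (c) and (d) to each slice shows that, for every MVD $\phi$,

$$\text{some relation }R_\phi\text{ satisfies }\phi\text{ and }|R_\phi\triangle R|\le3N\,I_R(\phi).\tag{4}$$

## 3 Repairing MVDs with Nested Keys

By (4), a single MVD with small information can be repaired cheaply. We now repair many at once.

**Theorem 3.1 (Simultaneous repair).** *Let $\phi_j=Z_j\twoheadrightarrow U_j$, for $j=1,\dots,M$, be MVDs with $Z_1\subseteq\dots\subseteq Z_M$. A randomized algorithm running in time $\mathrm{poly}(n,N,M)$ returns an acyclic schema $\mathbf S$ and a table over each bag, such that:*

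1. *For every bag $W$ and every $j$, the set $W\setminus Z_j$ is either contained in $U_j$ or disjoint from it.*
2. *The join $Q$ of the tables satisfies $\ \mathbb E|Q\triangle R|\le O(M^3)\cdot N\sum_jI_R(\phi_j)$.*

By the first item, $Q$ satisfies every $\phi_j$. The point is that the factor is polynomial in $M$, although $\mathbf S$ may have $2^M$ bags. No such bound holds for the unedited relation.

**Example 3.2.** Take attributes $K,X_0,\dots,X_{d-1}$, where $d=2^M$. All tuples of $R$ have distinct $K$-values, except for two that agree on $K$ and differ everywhere else. Let $Z_j=\{K\}$, and let $U_j$ contain the $X_i$ for which bit $j$ of $i$ is one. Each $\phi_j$ has information $(2\log2)/N$. Together they induce the schema $\{KX_0,\dots,KX_{d-1}\}$. This schema has $2^d-2$ spurious tuples, and its $\mathcal J$-measure is $(d-1)(2\log2)/N$. Deleting one tuple makes it lossless.

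We enforce the MVDs one after another, under two constraints. Each step must treat the existing tables separately, in order to preserve the earlier MVDs. Each step must also leave the accumulated error almost unchanged, since even a constant factor per step would compound to $2^{\Omega(M)}$. The following rule meets both.

**The rounding rule.** Fix $\delta\in(0,1)$. An empty matrix is rounded to itself. A nonempty matrix $F$ is rounded as follows.

1. Choose a cross $A\times B$ closest to $F$. Let $E=F\triangle(A\times B)$ and $\eta=|E|/(|A||B|)$.
2. For each row $a$, let $e(a)$ be the fraction of $b\in B$ with $(a,b)\in E$. Call $a$ *heavy* if $e(a)\ge\delta$, and *light* otherwise. Obtain $A'$ from $A$ by toggling the membership of each heavy row independently with probability $e(a)$. Obtain $B'$ from $B$ symmetrically and independently.
3. With probability $\max\{0,1-\eta\}^3$, return $A'\times B'$. Otherwise, *discard* the matrix and return $\emptyset$.

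The rule leaves rectangles unchanged, and uses only rows and columns that occur in $F$. Since $\sum_ae(a)\le\eta|A|$, we have $\mathbb E|A'|\le(1+\eta)|A|$, and likewise for $B'$. So for $\eta<1$,

$$\mathbb E|\text{output}|\le(1-\eta)^3(1+\eta)^2|A||B|\le(1-\eta)|A||B|\le|F|.\tag{5}$$

For $\eta\ge1$ the output is empty.

**Lemma 3.3.** *There is an absolute constant $c\ge2$ such that the following holds for $0<\delta\le1/c$. Let $F$ be the product of nonempty matrices $F_1,\dots,F_q$, and let $G$ be any rectangle with $\gamma=|F\triangle G|/|F|\le\delta^3$. Round the factors independently, and let $F'$ be the product of the rectangles obtained in step 2. Then*

$$\mathbb E|F'\triangle G|\le(1+c\delta)\,|F\triangle G|,$$

*and the probability that some factor is discarded is at most $c\gamma$.*

In words, rounding moves $F$ essentially no farther from any nearby rectangle. The rule does not know $G$, and $G$ need not respect the factorization. The proof is in Appendix A.

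*Proof of Theorem 3.1.* Let $\delta=1/(cM)$ and $Z_0=\emptyset$. Start with the single table $R$. We maintain that after step $j$, each attribute outside $Z_j$ occurs in exactly one table.

In step $j$, consider each table, with bag $W$. Let

$$W_0=W\cap Z_j,\qquad W_1=(W\cap U_j)\setminus Z_j,\qquad W_2=W\setminus Z_jU_j.$$

If $W_1$ or $W_2$ is empty, keep the table. Its slices over $W_0$ are rectangles, so this is the same as rounding them. Otherwise, replace it by two tables, over $W_0W_1$ and $W_0W_2$. For each value $w$ of $W_0$, round the slice at $w$ independently. Unless it is discarded, insert $\{w\}\times A'$ into the first table and $\{w\}\times B'$ into the second.

The bag $W$ meets the other bags only inside $W_0$. So we may replace its node in the join tree by two adjacent nodes, and attach its neighbors to either one. Thus the schema stays acyclic, the invariant is preserved, and item 1 holds. Every bag has an attribute that no other bag contains, so there are at most $n$ tables. Every table is a subset of a projection of $R$, so the running time is polynomial.

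Let $Q_j$ be the join after step $j$, so that $Q_0=R$ and $Q_M=Q$. For a value $z$ of $Z_j$, the invariant shows that $Q_{j-1}^z$ is the product of one slice from each table. Step $j$ rounds these factors independently. By (5), it does not increase the expected size of $Q_{j-1}^z$. The keys are nested, so later steps do not increase it either. Hence, conditioned on the first $j-1$ steps,

$$\mathbb E|Q^z|\le|Q_{j-1}^z|.\tag{6}$$

Let $R_j=R_{\phi_j}$ be given by (4). Put $Z_{M+1}=Z_M$ and $K_j=3\delta^{-3}(1+2c\delta)^{M+1-j}$. We claim that for every value $z$ of $Z_j$, conditioned on any outcome of the first $j-1$ steps,

$$\mathbb E|Q^z\triangle R^z|\le K_j\Big(|Q_{j-1}^z\triangle R^z|+2\sum_{i\ge j}|R_i^z\triangle R^z|\Big).\tag{7}$$

We use downward induction on $j$. The case $j=M+1$ is trivial. For $j\le M$, write $F=Q_{j-1}^z$, $G=R_j^z$, $x=|F\triangle R^z|$ and $y=|G\triangle R^z|$. Then $G$ is a rectangle, and $|F\triangle G|\le x+y$.

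Suppose first that $F$ is empty or that $|F\triangle G|>\delta^3|F|$. By (6),

$$\mathbb E|Q^z\triangle R^z|\le|F|+|R^z|\le2|F|+x\le3\delta^{-3}(x+y),$$

which gives (7).

Otherwise Lemma 3.3 applies. If some factor is discarded, then $Q^z=\emptyset$ and the error is $|R^z|\le|F|+x$. This event contributes at most $c\gamma|F|+x\le(c+1)(x+y)$ to the expectation. If no factor is discarded, then $Q_j^z=F'$, and

$$\mathbb E|F'\triangle R^z|\le(1+c\delta)(x+y)+y\le(1+c\delta)(x+2y).$$

Apply the induction hypothesis to each extension of $z$ to $Z_{j+1}$, and sum. We obtain (7) with the coefficient $(1+c\delta)K_{j+1}+c+1$. This is at most $K_j$, because $c+1\le c\delta K_{j+1}$.

Finally, take $j=1$ in (7), sum over $z$, and use $Q_0=R$, (4), and $K_1=O(M^3)$. ∎

## 4 Schema Discovery: Lower Bounds Based on Connectivity

Both lower bounds encode a hypergraph as a relation. Let $\mathcal H$ be a family of nonempty subsets of $\Omega$, with repeated members regarded as distinct. For each $H\in\mathcal H$, the relation $R(\mathcal H)$ has two tuples. One has the value $(H,0)$ on every attribute. The other has $(H,1)$ on the attributes in $H$, and $(H,0)$ elsewhere.

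The *primal graph* $\Gamma$ of a schema joins two attributes when they share a bag. Let $\kappa(H)$ be the number of connected components of $\Gamma[H]$.

**Lemma 4.1.** *$\mathrm{sp}(R(\mathcal H),\mathbf S)\ge\sum_{H\in\mathcal H}(2^{\kappa(H)}-2)$, with equality if $\Gamma$ is connected.*

*Proof.* Consider a tuple whose values all carry the tag $H$. It belongs to the join exactly when it is $(H,0)$ outside $H$ and is constant on each component of $\Gamma[H]$. There are $2^{\kappa(H)}$ such tuples. If $\Gamma$ is connected, every tuple of the join carries a single tag. ∎

We use two standard facts about an acyclic schema of width $w$. Its primal graph has treewidth less than $w$, so any $v$ attributes span at most $wv$ edges. Also, two nonadjacent attributes have at most $w$ common neighbors. Indeed, these neighbors all belong to any bag on the shortest path between the subtrees of the two attributes.

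**Theorem 4.2 (Deletions are necessary).** *For relations with $n$ attributes and $\mathrm{poly}(n)$ tuples, it is NP-hard to distinguish the following cases:*

- *some acyclic schema of width $3$ has $\rho\le1/n$;*
- *every acyclic schema of width at most $n^{1/10}$ has $\rho\ge2^{n^{1/10}}$.*

*Proof.* Take a 3-CNF formula with three distinct variables in each clause. Let $m$ exceed the number of variables, the number of clauses, and a large constant. Let $q$ be a prime between $48m$ and $96m$.

For each variable $x$, create *hub* attributes $r_{x,i}$, $s_{x,j}$ and $p_{x,i,j}$, for $1\le i,j\le m$. Let $E(x)$ consist of the pairs $\{r_{x,i},p_{x,i,j}\}$, and let $E(\neg x)$ consist of the pairs $\{s_{x,j},p_{x,i,j}\}$. Each of these sets is a forest. Their union is a subdivision of $K_{m,m}$, and so has treewidth at least $m$.

For each clause $l_1\vee l_2\vee l_3$ and each choice of $e_i\in E(l_i)$, form a *list* $(e_1,e_2,e_3)$. Give each list $q^2$ new *client* attributes, identified with $\mathbb F_q^2$. A *transversal* of a list consists of one hub from each of its three pairs. The family $\mathcal H_0$ contains $\tau\cup\ell$ for every list, every transversal $\tau$ of it, and every nonvertical line $\ell$ of its clients. There are at most $m^7$ lists, so $n\le m^{10}$.

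Obtain $\mathcal H$ by adding $3n|\mathcal H_0|$ singletons to $\mathcal H_0$, and let $R=R(\mathcal H)$. Then $6n|\mathcal H_0|\le N\le\mathrm{poly}(m)$.

*Suppose the formula is satisfiable.* The sets $E(l)$ of the true literals form a forest. Extend it to a spanning tree of the hubs, and take the tree edges as bags. In each list, choose a pair that belongs to a true literal, and for each client add a bag consisting of that client and that pair. The schema is acyclic, has width three, and has a connected primal graph. In each set $\tau\cup\ell$, all clients are adjacent to one hub of $\tau$, so $\kappa\le3$. Lemma 4.1 gives $\mathrm{sp}\le6|\mathcal H_0|\le N/n$.

*Suppose it is unsatisfiable.* Let $\mathbf S$ be acyclic of width at most $m$. Assume that $\Gamma$ contains a pair from every list. Then every clause has a literal $l$ with $E(l)\subseteq\Gamma$, since otherwise three missing pairs would form a list. By unsatisfiability, two of these literals are complementary. So $\Gamma$ has treewidth at least $m$, a contradiction.

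Fix, therefore, a list none of whose pairs is an edge of $\Gamma$. All but $3m$ of its clients are nonadjacent to some hub in each pair. Hence there are a transversal $\tau$ and a set $D$ of at least $(q^2-3m)/8$ clients with no neighbor in $\tau$.

A uniform nonvertical line contains on average $|D|/q\ge5m$ clients of $D$. It spans on average at most $m$ edges, because the clients span at most $mq^2$ edges and each edge lies on at most one of the $q^2$ lines. So for some line $\ell$, the graph $\Gamma[\tau\cup\ell]$ has at least $3m$ isolated vertices. By Lemma 4.1, $\rho\ge(2^{3m}-2)/N\ge2^m$. Since $n^{1/10}\le m$, the theorem follows. ∎

The second bound follows from a theorem of Gottlob and Greco [8]. It is NP-complete to decide whether, for a given hypergraph, some graph of treewidth at most three on the same vertices makes every hyperedge induce a connected subgraph.

**Proposition 4.3 (Wider bags are necessary).** *Deciding whether $\mathrm{OPT}_4(R)=0$ is NP-hard.*

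*Proof.* If $\mathrm{OPT}_4(R(\mathcal H))=0$, then by Lemma 4.1 the primal graph of an optimal schema is such a graph. Conversely, given such a graph, connect its components by bridges and take a tree decomposition with bags of size at most four. By Lemma 4.1, these bags form a lossless schema. ∎

When the optimum is zero, an algorithm with any finite ratio can neither delete a tuple nor generate a spurious one. So deletions do not circumvent Proposition 4.3.

## 5 Schema Discovery: An Upper Bound Based on Mutual Information

We now allow both relaxations.

**Theorem 5.1 (Approximate schema discovery).** *Given a relation $R$ and an integer $k\ge1$, a randomized algorithm running in time $n^{O(k)}\mathrm{poly}(N)$ returns an acyclic schema $\mathbf S$ of width $O(k\log n)$ and a subset $R'\subseteq R$ such that*

$$\mathbb E\big[\,|R\setminus R'|+\mathrm{sp}(R',\mathbf S)\,\big]\le O(k\log^8n)\cdot\mathrm{OPT}_k(R).$$

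The bound is informative when the optimal loss is below $1/(k\log^8n)$ by a sufficient constant factor. The quantity inside the expectation is computable. So by keeping the best of $t$ runs, we achieve twice the bound with probability at least $1-2^{-t}$. If $R$ has a lossless schema of width $k$, the algorithm deletes nothing and returns a lossless schema.

For the analysis, fix an optimal schema $\mathbf S^*$. Let $R^*$ be the join of the projections of $R$ onto its bags, and let $\varepsilon=\mathrm{OPT}_k(R)/N$. The proof has three steps: (I) we replace $R$ by a closure in which a spurious tuple cannot be counted against many MVDs; (II) we find $O(\log^2n)$ MVDs of low information, with nested keys, that force small width; (III) we repair them by Theorem 3.1.

### 5.1 The Closure of the Relation

Let $\hat R$ be the set of all tuples $t$ over $\Omega$ such that $t[W]\in R[W]$ whenever $|W|\le k$. Then $R\subseteq\hat R\subseteq R^*$.

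**Lemma 5.2.** *In time $n^{O(k)}\mathrm{poly}(N)$, one can either certify that $\mathrm{OPT}_k(R)>N$, or compute $\hat R$ and certify that $|\hat R|\le2N$.*

*Proof.* We use local consistency without knowing the decomposition, as in [4]. Order the attributes, and let $u$ assign values to a prefix of them. Restrict each table $R[W]$, for $|W|\le k$, to the tuples that agree with $u$. Then apply semijoins until the tables are pairwise consistent. Call $u$ *viable* if no table becomes empty.

Every prefix of a tuple of $\hat R$ is viable, and every viable full assignment belongs to $\hat R$. If $u$ is viable, the tables on the bags of $\mathbf S^*$ are nonempty and pairwise consistent. By acyclicity their join is nonempty [2], so $u$ extends to a tuple of $R^*$. Hence there are at most $|R^*|$ viable assignments of each length.

Extend viable assignments one attribute at a time, trying each value that occurs in $R$. If their number ever exceeds $2N$, then $|R^*|>2N$, and we stop. ∎

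**Lemma 5.3.** *Suppose that $R^*$ satisfies the MVDs $C_i\twoheadrightarrow P_i$, where $C_i\cap P_i=\emptyset$ and the sets $P_i$ are pairwise disjoint. Then*

$$\sum_iI_{\hat R}(C_i\twoheadrightarrow P_i)\le k\varepsilon.$$

*Proof.* Since $\hat R\subseteq R^*$, every spurious tuple that one of these MVDs generates from $\hat R$ lies in $R^*\setminus\hat R$. Fix $t\in R^*\setminus\hat R$. There is a set $W$ of at most $k$ attributes with $t[W]\notin R[W]=\hat R[W]$.

If the $i$th MVD generates $t$, then $t$ agrees with a tuple of $\hat R$ outside $P_i$. So $W$ meets $P_i$, which can happen for at most $k$ indices. Therefore

$$\sum_i\mathrm{sp}(\hat R,C_i\twoheadrightarrow P_i)\le k\,|R^*\setminus\hat R|\le k\varepsilon N.$$

Now apply (1) and $|\hat R|\ge N$. ∎

### 5.2 Finding MVDs with Nested Keys

We first show that the optimal schema provides many MVDs that separate any given set of *terminal* attributes.

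**Lemma 5.4.** *Let $T\subseteq\Omega$ with $|T|\ge40k$, and let $r=\lceil|T|/(50k)\rceil$. Then $R^*$ satisfies $r$ MVDs $C_i\twoheadrightarrow P_i$ such that the $P_i$ are pairwise disjoint, $C_i\cap P_i=\emptyset$, $|C_i|\le2k$, and $8k\le|P_i\cap T|\le19k$.*

*Proof.* Root a join tree of $\mathbf S^*$, and duplicate nodes so that each has at most two children. Assign each terminal to the highest node containing it. Each node receives at most $k$ terminals.

Repeatedly detach a lowest remaining subtree that has at least $9k$ assigned terminals. Each such *piece* has fewer than $19k$ of them, and fewer than $9k$ are left at the end. So there are more than $(|T|-9k)/(19k)$ pieces. Each piece hangs directly below at most one other, so at least half of the pieces have at most one piece directly below them. These number more than $(|T|-9k)/(38k)\ge|T|/(50k)$.

At most two tree edges leave such a piece. Let $C$ be the union of their separators, and let $P$ consist of the other attributes in the bags of the piece. An attribute of $P$ occurs in no bag outside the piece. So the sets $P$ are disjoint, and every bag lies in $PC$ or in $\Omega\setminus P$. Hence $R^*$ satisfies $C\twoheadrightarrow P$.

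Every terminal in $P$ is assigned to the piece. Conversely, a terminal assigned to the piece lies in $P$ unless it belongs to the lower separator, which has at most $k$ attributes. ∎

**Proposition 5.5.** *Given $\hat R$ with $|\hat R|\le2N$, one can find in time $n^{O(k)}\mathrm{poly}(N)$ a sequence of $M=O(\log^2n)$ MVDs with nested keys, each having information at most $3k\varepsilon$ in $\hat R$. Moreover, every set $W$ that satisfies item 1 of Theorem 3.1 for these MVDs has size $O(k\log n)$.*

*Proof.* We first assume exact arithmetic and obtain the bound $2k\varepsilon$. Appendix B accounts for finite precision.

*Shrinking the terminals.* Let $T_0=\Omega$. Round $i$ is performed if $T=T_{i-1}$ has at least $40k$ attributes. Let $r$ be as in Lemma 5.4, and let $p=\lceil r/2\rceil$. All terminals start unmarked.

Call a pair of disjoint sets $(C,P)$ *eligible* if $|C|\le2k$, $|P\cap T|\le19k$, and $P$ contains at least $4k$ unmarked terminals. Repeat $p$ times: choose an eligible pair that minimizes $I_{\hat R}(C\twoheadrightarrow P)$, and mark $4k$ unmarked terminals of $P$. To find the pair, enumerate $C$ and $P\cap T$, and minimize the submodular function over the choice of $P\setminus T$.

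A pair from Lemma 5.4 becomes ineligible only when more than $4k$ of its terminals are marked. Before each choice, at most $4k(p-1)$ terminals are marked. So at most $p-1<r/2$ of those pairs are ineligible. By Lemma 5.3, each choice has information at most $2k\varepsilon/r$. The round therefore has total information at most $2k\varepsilon$.

Let $T_i$ consist of the unmarked terminals and the attributes of the $p$ chosen keys. Then

$$|T_i|\le|T|-4kp+2kp\le|T|-kr\le0.98\,|T|.$$

The process stops after $L=O(\log n)$ rounds, with $|T_L|<40k$.

*Making the keys nested.* Let $Y_i=T_i\cup\dots\cup T_L$, so that $\Omega=Y_0\supseteq\dots\supseteq Y_L$. Fix a round $i$, and let $f(P)=I_{\hat R}(Y_i\twoheadrightarrow P)$. All keys chosen in this round lie in $Y_i$. Remove $Y_i$ from the chosen sets $P_1,\dots,P_p$. By (2), $\sum_af(P_a)\le2k\varepsilon$.

By (3), for any two of these sets, one of the replacements $P_a\leftarrow P_a\setminus P_b$ and $P_b\leftarrow P_b\setminus P_a$ does not increase the sum. Make such a replacement for every pair. The sets become disjoint, each one only shrinks, and their union is unchanged.

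Now encode the indices in binary, as is done for isolating cuts [14]. For each of the $\lceil\log_2(p+1)\rceil$ bit positions $h$, let $U_{i,h}$ be the union of the $P_a$ for which bit $h$ of $a$ is one. By (3), the MVD $Y_i\twoheadrightarrow U_{i,h}$ has information at most $2k\varepsilon$. List these MVDs in order of decreasing $i$. Their keys are nested, and there are $O(\log^2n)$ of them.

*The width.* Let $W$ satisfy item 1, and fix a round $i$. The attributes of $W\setminus Y_i$ all belong to the same sets $U_{i,h}$. So they either lie in a single $P_a$, or lie outside every $P_a$.

Each attribute of $Y_{i-1}\setminus Y_i$ is a terminal that was marked in round $i$, and hence lies in some $P_a$. Since $P_a$ has at most $19k$ terminals, $|W\cap(Y_{i-1}\setminus Y_i)|\le19k$. Summing over the rounds gives $|W|\le19kL+40k$. ∎

### 5.3 Proof of Theorem 5.1

If $n<40k$, return $\mathbf S=\{\Omega\}$ and $R'=R$. Otherwise, run Lemma 5.2. If it certifies that $\mathrm{OPT}_k(R)>N$, return $R'=\emptyset$ and the schema of singletons, at cost $N$.

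In the remaining case, apply Theorem 3.1 to $\hat R$ and the MVDs of Proposition 5.5. We obtain an acyclic schema $\mathbf S$ of width $O(k\log n)$, and tables whose join $Q$ satisfies

$$\mathbb E|Q\triangle\hat R|\le O(M^3)\cdot2N\cdot3Mk\varepsilon=O(k\log^8n)\cdot\mathrm{OPT}_k(R).$$

Return $\mathbf S$ and $R'=R\cap Q$. This set is computed by looking up the projections of each tuple of $R$ in the tables, so $Q$ is never materialized. The join of the projections of $R'$ is contained in $Q$. Hence

$$|R\setminus R'|+\mathrm{sp}(R',\mathbf S)\le|R\setminus Q|+|Q\setminus R|\le|Q\triangle\hat R|+|\hat R\setminus R|.$$

Since $|\hat R\setminus R|\le\mathrm{OPT}_k(R)$, the theorem follows. ∎

## 6 Conclusion

For fixed $k$, the loss of the best acyclic schema of width $k$ can be approximated within a polylogarithmic factor, provided that we may pay for deleting tuples and may widen the bags by a logarithmic factor. Forbidding either relaxation makes the problem inapproximable. Mutual information guides the search, but the guarantee is on the number of tuples.

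We do not know whether width $O(k)$ suffices, or what the best ratio is. Our benchmark is the best schema for the relation as given. Competing with an optimum that may itself delete tuples remains open.

## References

1. N. Bansal, D. Reichman, S. W. Umboh. LP-based robust algorithms for noisy minor-free and bounded treewidth graphs. *SODA*, 2017.
2. C. Beeri, R. Fagin, D. Maier, M. Yannakakis. On the desirability of acyclic database schemes. *J. ACM* 30(3), 1983.
3. A. Chechetka, C. Guestrin. Efficient principled learning of thin junction trees. *NIPS*, 2007.
4. H. Chen, V. Dalmau. Beyond hypertree width: decomposition methods without decompositions. *CP*, 2005.
5. C. K. Chow, C. N. Liu. Approximating discrete probability distributions with dependence trees. *IEEE Trans. Inf. Theory* 14(3), 1968.
6. R. Dechter, J. Pearl. Structure identification in relational data. *Artificial Intelligence* 58, 1992.
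7. D. Ellis, E. Friedgut, G. Kindler, A. Yehudayoff. Geometric stability via information theory. *Discrete Analysis*, 2016.
8. G. Gottlob, G. Greco. On the complexity of combinatorial auctions: structured item graphs and hypertree decompositions. *EC*, 2007.
9. M. Grötschel, L. Lovász, A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.
10. A. Gupta, E. Lee, J. Li, P. Manurangsi, M. Włodarczyk. Losing treewidth by separating subsets. *SODA*, 2019.
11. B. Kenig, P. Mundra, G. Prasaad, B. Salimi, D. Suciu. Mining approximate acyclic schemes from relations. *SIGMOD*, 2020.
12. B. Kenig, N. Weinberger. Quantifying the loss of acyclic join dependencies. *PODS*, 2023.
13. T. T. Lee. An information-theoretic analysis of relational databases, Parts I and II. *IEEE Trans. Software Eng.* 13(10), 1987.
14. J. Li, D. Panigrahi. Deterministic min-cut in poly-logarithmic max-flows. *FOCS*, 2020.
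15. M. Narasimhan, J. Bilmes. PAC-learning bounded tree-width graphical models. *UAI*, 2004.
16. N. Srebro. Maximum likelihood bounded tree-width Markov networks. *UAI*, 2001.

## Appendix

### A Proof of Lemma 3.3

We assume that $\delta$ is below a small absolute constant. Put $\beta=\gamma/\delta$. Since $\gamma\le\delta^3$,

$$\gamma\le\beta\le\delta^2,\qquad\beta\gamma\le\beta^2\le\delta\gamma.\tag{8}$$

Let $A_i\times B_i$, $\eta_i$, $e_i$ and $A_i'\times B_i'$ be the objects that the rule constructs for $F_i$. Write $A_0=\prod_iA_i$, $B_0=\prod_iB_i$ and $G_0=A_0\times B_0$. Write also $F'=A'\times B'$ and $G=A\times B$.

**Step 1: the reference rectangle.** By Lemma 2.1(a) and (b),

$$\sum_i\theta(F_i)\le-\log(1-\theta(F))=O(\gamma).$$

By Lemma 2.1(c), $\eta_i=O(\theta(F_i))$, and so $\eta:=\sum_i\eta_i=O(\gamma)$. The probability that some factor is discarded is at most $3\eta=O(\gamma)$, as claimed.

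Comparing unions and intersections factor by factor gives

$$|F\triangle G_0|\le\Big(\prod_i(1+\eta_i)-\prod_i(1-\eta_i)\Big)|G_0|=O(\gamma)|G_0|.$$

Thus $|F|$, $|G|$, $|G_0|$ and $|G\cap G_0|$ agree up to factors $1+O(\gamma)$. Since $G\cap G_0=(A\cap A_0)\times(B\cap B_0)$, the sets $D=A\triangle A_0$ and $\tilde D=B\triangle B_0$ satisfy

$$|D|=O(\gamma)|A_0|,\qquad|\tilde D|=O(\gamma)|B_0|.$$

**Step 2: the toggling probabilities.** For a row $a=(a_i)_i$, let $e(a)$ be the fraction of $b\in B_0$ with $(a,b)\in F\triangle G_0$. Let $p(a)=\Pr[a\in A'\triangle A_0]$.

Let $H_i$ be the set of heavy rows of factor $i$, so that $|H_i|\le\eta_i|A_i|/\delta$. Let $H$ consist of the rows in $\prod_i(A_i\cup H_i)$ that have at least one heavy coordinate. Only rows of $H$ can change membership, so $p$ vanishes outside $H$. Also,

$$|H|\le(\eta/\delta)\exp(\eta/\delta)|A_0|=O(\beta)|A_0|.$$

We claim that

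$$\sum_{a\in H}|p(a)-e(a)|+\sum_{a\notin H}\max\{0,e(a)-\delta\}=O(\beta\gamma)|A_0|.\tag{9}$$

For the first sum, obtain $A_i''$ from $A_i'$ by also toggling each light row $a_i$ independently with probability $e_i(a_i)$. Let $A''=\prod_iA_i''$. Then $\Pr[a_i\in A_i'']$ is the fraction of $b_i\in B_i$ with $(a_i,b_i)\in F_i$. Multiplying over $i$ shows that $\Pr[a\in A''\triangle A_0]=e(a)$. Therefore

$$|p(a)-e(a)|\le\Pr[a\in A'\triangle A'']\le\sum_{l:\ a_l\text{ light}}e_l(a_l).$$

A row of $H$ has a heavy coordinate $i$, which differs from every $l$ in this sum. Summing over $H$ therefore gives at most

$$\sum_{i\ne l}\frac{\eta_i}{\delta}\,\eta_l\exp(\eta/\delta)|A_0|=O(\beta\gamma)|A_0|.$$

For the second sum, let $a\notin H$. If some $a_i\notin A_i\cup H_i$, then $a\notin A_0$ and $e(a)\le e_i(a_i)<\delta$, so $a$ contributes nothing. Otherwise $a\in A_0$ and all its coordinates are light. Put $s=\sum_ie_i(a_i)\ge e(a)$. If $s>\delta$, then

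$$\delta(s-\delta)\le s^2-\delta s\le\sum_{i\ne l}e_i(a_i)\,e_l(a_l).$$

The right side has average at most $\eta^2$ over $A_0$. So the second sum is at most $\eta^2|A_0|/\delta=O(\beta\gamma)|A_0|$. This proves (9).

**Step 3: charging to $F\triangle G$.** Let $d(a)$ be the fraction of $b\in B_0$ with $(a,b)\in F\triangle(A\times B_0)$. Thus $d(a)=e(a)$ outside $D$, and $d(a)=1-e(a)$ on $D$. Similarly, $\Pr[a\in A'\triangle A]$ equals $p(a)$ outside $D$, and $1-p(a)$ on $D$.

On $H$, this probability is within $|p(a)-e(a)|$ of $d(a)$. On $D\setminus H$, it equals $1=d(a)+e(a)$. Elsewhere it is zero. By (8) and (9),

$$\mathbb E|A'\triangle A|\le\sum_{a\in H\cup D}d(a)+\delta|D|+O(\beta\gamma)|A_0|\le\sum_{a\in H\cup D}d(a)+O(\delta\gamma)|A_0|.$$

The rectangles $A\times B_0$ and $G$ agree outside the columns in $\tilde D$, and $|H\cup D||\tilde D|=O(\beta\gamma)|G_0|$. Hence

$$|B_0|\,\mathbb E|A'\triangle A|\le\big|(F\triangle G)\cap((H\cup D)\times B_0)\big|+O(\delta\gamma)|G_0|.$$

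Define $\tilde H$ for columns as $H$ was defined for rows. The symmetric argument bounds $|A_0|\,\mathbb E|B'\triangle B|$ in terms of the strip $A_0\times(\tilde H\cup\tilde D)$. The two strips share at most $|H\cup D||\tilde H\cup\tilde D|=O(\beta^2)|G_0|$ cells. Adding the two bounds and using (8),

$$|B_0|\,\mathbb E|A'\triangle A|+|A_0|\,\mathbb E|B'\triangle B|\le|F\triangle G|+O(\delta\gamma)|G_0|=(1+O(\delta))|F\triangle G|.$$

Finally,

$$|F'\triangle G|\le|A'\triangle A||B'|+|A||B'\triangle B|.$$

We always have $|B'|\le|B_0|+|\tilde H|\le(1+O(\delta))|B_0|$ and $|A|\le(1+O(\delta))|A_0|$. Taking expectations proves the lemma, for a sufficiently large absolute constant $c$. ∎

### B Finite Precision in Proposition 5.5

Entropies can be evaluated to inverse-polynomial accuracy in polynomial time. To minimize a submodular function $f$ approximately, add $\lambda|P|(n-|P|)$ to it, and evaluate the sum to rational values within $\lambda/2$. The added term has submodularity slack at least $2\lambda$ on every pair of incomparable sets. So the resulting function is still submodular, and its minimizer minimizes $f$ up to an additive $O(\lambda n^2)$.

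Each round makes at most $n$ choices and $n^2$ comparisons. For a suitable $\lambda=1/\mathrm{poly}(n,N)$, every returned MVD therefore has information less than $2k\varepsilon+1/(4N^2)$. If $\varepsilon>0$, then $\varepsilon\ge1/N$, and this is at most $3k\varepsilon$.

Suppose that $\varepsilon=0$. An MVD that fails in $\hat R$ has a slice $F$ that is not a rectangle, and then $\theta(F)\ge1/|F|^2$. By Lemma 2.1(d), its information is at least $1/(|\hat R||F|)\ge1/(4N^2)$. So every returned MVD holds exactly, and has information zero. ∎
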